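# On the Second-Order High-SNR Capacity Region of Optical Intensity Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity region of the scalar Gaussian $K$-user optical intensity broadcast channel (OI-BC) is known up to a term that vanishes at high signal-to-noise ratio (SNR). We characterize the leading part of this term under a peak-intensity constraint, an average-intensity constraint, or both. For every weighted sum rate, it equals the sum of the endpoint values of the maximum-entropy input density times a coefficient common to all three constraints. The coefficient is given as a limit with a guaranteed convergence rate, and is bounded in closed form. If $s$ is the amplitude SNR of the weakest user, the remainder is $O(s^{-2})$ under a peak constraint alone and $O(s^{-2}\log s)$ otherwise, uniformly in $K$, the weights and the noise levels. For two users with distinct noise levels and a peak constraint alone, we also find the leading term of the sum-rate loss at every fixed rate of the weaker user.

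## I. Introduction

Indoor optical wireless systems commonly serve several terminals from one light source. With intensity modulation and direct detection, the transmitted signal is nonnegative, and hardware and safety requirements limit its peak or its mean. Gaussian inputs are therefore inadmissible, and capacity has mostly been studied through bounds and asymptotics.

For one user, Smith [1] showed that the optimal peak-limited input is discrete, and McKellips [2] gave a simple upper bound. Lapidoth, Moser and Wigger [3] found the high-SNR capacity up to $o(1)$ under all three intensity constraints. Under a peak constraint, the recent work [4] obtains capacity asymptotics to all orders from an equilibrium problem on a half-line. We claim no novelty for the single-user cases of our results.

For the OI-BC, Chaaban, Rezki and Alouini [5] obtained bounds with a constant gap at high SNR. Zhang and Chaaban [6] used discrete inputs to obtain a numerically tighter inner bound. The closest work is that of Yang, Li and Wang [7], who decomposed the maximum-entropy inputs into independent summands. Their high-SNR region [7, Thms. 3, 6, 8, 11, 14, 16] is that of a Gaussian BC whose power equals the largest admissible entropy power. They state no rate of convergence.

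This paper determines the next order in the SNR. Let $\mathsf A$ and $\mathsf E$ be the peak and average intensity, and let $\sigma_1\le\dots\le\sigma_K$ be the noise levels.

1. When $\mathsf E/\sigma_K$ exceeds an absolute constant, the maximal weighted sum rate is the known first-order expression plus $\kappa(w)b^\star$, up to $O\big((\sigma_K/\mathsf E)^2\log(\mathsf E/\sigma_K)\big)$. Here $b^\star$ is explicit and of order $1/\mathsf E$, and $\kappa(w)$ does not depend on the constraints. The logarithm is absent under a peak constraint alone (Theorems 1 and 2).
2. We bound $\kappa(w)$ and relate it to the single-user coefficient. For fixed noise levels with $\sigma_1<\sigma_2$, this gives the boundary of the region in terms of rates (Theorems 3–5).
3. For two users with $\sigma_1<\sigma_2$ and a peak constraint alone, giving a fixed rate $r>0$ to the weaker user lowers the sum rate by $(\sigma_2^2-\sigma_1^2)\Psi(r)/(2\mathsf A^2)+o(\mathsf A^{-2})$. The function $\Psi$ does not depend on the channel, and $\Psi'(0)=2\pi^2$ (Theorem 6).

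The entropy power inequality (EPI) converse of Bergmans [8], used in [5] and [7], turns out not to be tight at second order in general. We therefore compare coding schemes with one another, by cutting them into pieces and reassembling the pieces. This extends Shannon's observation that exponentiated capacity adds over disjoint channels [9]. Our smooth cutoffs are modeled on the IMS localization formula [10].

Sec. II gives the model. Secs. III and IV treat $K$ users and two users, and Sec. V concludes. Three proofs are deferred to the appendices.

**Notation:** Logarithms are natural. We write $\mathsf H$, $\mathsf h$, $\mathsf I$ and $\mathsf{KL}$ for entropy, differential entropy, mutual information and relative entropy, $\mathsf H_b$ for binary entropy, and $\mathcal Q$ for the Gaussian tail function. The indicator of a set $S$ is $1_S$, and $1_+$ is that of $[0,\infty)$. The positive constants $c,C$ and those in $O(\cdot)$ are absolute unless stated otherwise. Constants in $O_\sigma(\cdot)$ may depend on the noise levels.

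## II. Channel Model

User $k\in\{1,\dots,K\}$ receives
$$Y_k=X+Z_k,\qquad Z_k\sim\mathcal N(0,\sigma_k^2),\qquad 0<\sigma_1\le\dots\le\sigma_K .$$
The input satisfies
$$0\le X\le \mathsf A,\qquad \mathbb E[X]\le \mathsf E, \tag{1}$$
where $0<\mathsf E<\infty$ and $2\mathsf E\le\mathsf A\le\infty$. The case $\mathsf A=\infty$ is the average constraint alone. The case $\mathsf E=\mathsf A/2$ is the peak constraint alone, since equal time sharing between $X$ and $\mathsf A-X$ preserves the rates and has mean $\mathsf A/2$. Let $\mathcal C$ be the capacity region for independent messages, and let $\mathsf C_k$ be the capacity of user $k$.

A *scheme* is a tuple $(X,U_1,\dots,U_K)$ of finitely valued random variables, independent of the noise, in which $X$ is a real function of $U_1$ and $U_{k+1}$ is a function of $U_k$. We take $U_{K+1}$ constant and put $r_k=\mathsf I(U_k;Y_k|U_{k+1})$. The channel is degraded, so the following standard result applies.

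**Lemma 1** ([11, Chs. 3 and 5]). *$\mathcal C$ is the closure of the set of $R\ge0$ such that $R_k\le r_k$ for all $k$, for some scheme satisfying (1). Allowing arbitrary alphabets gives the same closure.*

Define
$$W(w)=\max_{R\in\mathcal C}w\cdot R,\qquad \mathcal W=\{w:0\le w_1\le\dots\le w_K=1\}.$$

**Lemma 2.** *The $\ell_1$ distance from $R\ge 0$ to $\mathcal C$ is $\max_{w\in\mathcal W}\,(w\cdot R-W(w))^+$.*

*Proof.* By convex duality, the distance is the supremum of $w\cdot R-W(w)$ over $\|w\|_\infty\le1$. Rate can be discarded or moved to a stronger user. Hence replacing $w_k$ by $\max\{0,w_1,\dots,w_k\}$ preserves $W(w)$, and it does not decrease $w\cdot R$. Homogeneity finishes the proof. ∎

Thus a uniform error bound for $W$ on $\mathcal W$ bounds the rate gap summed over all users. From now on $w\in\mathcal W$, and $F=\sum_kw_kr_k$ is the *value* of a scheme.

Following Tse's marginal utility method [12], put
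$$u_w(z)=\max_k\frac{w_k}{z+\sigma_k^2},\qquad g(w)=\lim_{P\to\infty}\Big\{\frac12\int_0^Pu_w(z)\,dz-\frac12\log2\pi e(P+\sigma_K^2)\Big\}. \tag{2}$$
Since $1/(z+\sigma_K^2)\le u_w(z)\le1/(z+\sigma_1^2)$, the expression in braces is nondecreasing in $P$ and within $\sigma_K^2/(2P)$ of its limit. In particular, $g$ is continuous.

The maximum-entropy density under (1) is $p^\star(x)\propto e^{-\lambda^\star x}$ on $[0,\mathsf A]$, where $\lambda^\star\in[0,1/\mathsf E]$ makes the mean equal to $\mathsf E$. Let $h^\star$ be its entropy, and let $b^\star=p^\star(0)+p^\star(\mathsf A)$.

| Constraint | $\lambda^\star$ | $h^\star$ | $b^\star$ |
|---|---|---|---|
| Peak | $0$ | $\log\mathsf A$ | $2/\mathsf A$ |
| Average | $1/\mathsf E$ | $\log(e\mathsf E)$ | $1/\mathsf E$ |
| Both | solves $\frac1{\lambda}-\frac{\mathsf A}{e^{\lambda\mathsf A}-1}=\mathsf E$ | $\lambda^\star\mathsf E+\log\frac{1-e^{-\lambda^\star\mathsf A}}{\lambda^\star}$ | $\lambda^\star\coth\frac{\lambda^\star\mathsf A}2$ |

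The asymptotic region of [7] is the Gaussian BC region with power $P=e^{2h^\star}/(2\pi e)$. Its maximal weighted sum rate is
$$\frac12\int_0^Pu_w(z)\,dz=h^\star+g(w)+O(\sigma_K^2/\mathsf E^2). \tag{3}$$

## III. Capacity Region Characterization of $K$-User OI-BCs

We first give two first-order bounds and the tools for cutting and reassembling schemes. We then treat the constraints in turn and study the resulting coefficient.

### A. Preliminary

#### 1) Bounds on Capacity Region

The first lemma is Bergmans' argument in weighted form.

**Lemma 3 (Outer Bound).** *Every scheme satisfies $F\le g(w)+\mathsf h(Y_K)$.*

*Proof.* Define $P_{k-1}\ge0$ by $\mathsf h(Y_k|U_k)=\frac12\log2\pi e(P_{k-1}+\sigma_k^2)$, so that $P_0=0$. For $k<K$, the conditional EPI gives $\mathsf h(Y_k|U_{k+1})\le\frac12\log2\pi e(P_k+\sigma_k^2)$. Hence
$$0\le r_k\le\frac12\log\frac{P_k+\sigma_k^2}{P_{k-1}+\sigma_k^2}.$$
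So $P_{k-1}\le P_k$ and $\sum_{k<K}w_kr_k\le\frac12\int_0^{P_{K-1}}u_w$. Add $r_K=\mathsf h(Y_K)-\frac12\log2\pi e(P_{K-1}+\sigma_K^2)$ and use the monotonicity in (2). ∎

Let $k(z)$ be the smallest index attaining $u_w(z)$. Put $c_0=-\int_{\mathbb R}\mathcal Q\log\mathcal Q\approx0.90$ and
$$\Sigma(w)=\int_0^\infty\Big[1-w_{k(z)}+w_{k(z)}\big(1+z/\sigma_{k(z)}^2\big)^{-3/2}\Big]\frac{dz}{2\sqrt z}.$$
The bracket is at least $(1+z/\sigma_1^2)^{-3/2}$, so $\Sigma(w)\ge\sigma_1$.

**Lemma 4 (Inner Bound).** *Under the peak constraint alone, for fixed $w$ and fixed noise levels,*
$$W(w)\ge\log\mathsf A+g(w)+2c_0\Sigma(w)/\mathsf A+o(1/\mathsf A)\qquad(\mathsf A\to\infty).$$

*Proof.* If $i<k$ and $w_k/(z+\sigma_k^2)>w_i/(z+\sigma_i^2)$, the same holds for all larger $z$. So $k(z)$ is nondecreasing, and it eventually equals the first index $j$ with $w_j=1$. Choose $0=P_0\le\dots\le P_{j-1}<P_j=\infty$ with $k(z)=k$ on $(P_{k-1},P_k)$.

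Let $X$ be uniform on $[0,\mathsf A]$, and let $(B_z)$ be an independent standard Brownian motion. Set $U_k=(X+B_{P_{i-1}})_{k\le i\le j}$ for $k\le j$, and take $U_k$ constant for $k>j$.

The density of $X+B_v$ is $\mathsf A^{-1}[\mathcal Q(-y/\sqrt v)-\mathcal Q((\mathsf A-y)/\sqrt v)]$. For fixed $v>0$, dominated convergence on each side of $\mathsf A/2$ gives
$$\mathsf i(v):=\mathsf I(X;X+B_v)=\log\frac{\mathsf A}{\sqrt{2\pi ev}}+\frac{2c_0\sqrt v}{\mathsf A}+o(1/\mathsf A).$$
For $k\le j$ we have $r_k=f_k(P_k)-f_k(P_{k-1})$, where
$$f_k(z)=\mathsf I(X;Y_k|X+B_z)=\mathsf i\Big(\frac{z\sigma_k^2}{z+\sigma_k^2}\Big)-\mathsf i(z),\qquad f_k(0)=0,\quad f_k(\infty)=\mathsf i(\sigma_k^2).$$
In $\sum_kw_kr_k$, the logarithmic terms add up to $\log\mathsf A+g(w)$. The derivative of $\sqrt{z\sigma_k^2/(z+\sigma_k^2)}$ is $(1+z/\sigma_k^2)^{-3/2}/(2\sqrt z)$, so the terms of order $1/\mathsf A$ add up to $2c_0\Sigma(w)/\mathsf A$. ∎

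#### 2) Decomposition of Schemes

For $m:\mathbb R\to[0,\infty)$, define
$$\Phi[m]=\sup\exp\{F-g(w)+\mathbb E\log m(X)\},\qquad D[m]=\Phi[m]-\int m .$$
The supremum is over all schemes with $m(X)>0$, without constraint (1), and $\Phi[0]=0$. Under the peak constraint alone, $\Phi[1_{[0,\mathsf A]}]=e^{W(w)-g(w)}$.

The functional $\Phi$ is monotone, positively homogeneous, and invariant under translation and reflection. Since $X$ is finitely valued, $m_n\uparrow m$ implies $\Phi[m_n]\uparrow\Phi[m]$.

**Lemma 5.**

(a) *$\Phi[m_1+m_2]\le\Phi[m_1]+\Phi[m_2]$.*

(b) *$D[m]\ge0$ if $m$ is Riemann integrable with bounded support.*

(c) *$D[1_I]\le\sqrt{2\pi e}\,\sigma_K$ for every bounded interval $I$.*

*Proof.* (a) Take a scheme for $m=m_1+m_2$, and draw $T$ with $\Pr(T=t|U_1)=m_t(X)/m(X)$. Conditioning on $T=t$ gives a scheme for $m_t$. We have
$$r_k\le\mathsf I(U_k;Y_k|U_{k+1},T)+\mathsf I(U_k;T|U_{k+1}).$$
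The last terms sum to $\mathsf I(U_1;T)=\mathsf H(T)-\mathsf H(T|X)$. Also $\mathbb E\log m(X)=\mathbb E\log m_T(X)+\mathsf H(T|X)$. Since $w_k\le1$,
$$F-g(w)+\mathbb E\log m(X)\le\mathsf H(T)+\mathbb E\log\Phi[m_T]\le\log(\Phi[m_1]+\Phi[m_2]).$$

(b) Let $m$ vanish outside $[0,\ell]$. As $\tau\downarrow0$, the sum $\tau\sum_{j\in\mathbb Z}m(x-j\tau)$ tends to $\int m$ uniformly in $x$. At most $(N+\ell)/\tau+1$ translates contribute on $[0,N]$. By (a),
$$\Phi[1_{[0,N]}]\int m\le(N+\ell)\,\Phi[m].$$
Lemma 4 gives $\liminf_{N\to\infty}\Phi[1_{[0,N]}]/N\ge1$, and (b) follows.

(c) Combine Lemma 3 with McKellips' bound [2], which states that $\mathsf h(Y_K)\le\log(|I|+\sqrt{2\pi e}\,\sigma_K)$ when $X\in I$. ∎

The key fact is that (a) is nearly an equality for smooth pieces. A *bump* is a nonnegative $C^2$ function $M$ that vanishes outside a bounded interval $I$. Its *cost* is $(|I|+1)\sup|M''|$.

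**Lemma 6.** *Let $\sigma_K=1$, and let $M_1,\dots,M_n$ be bumps with costs $\varepsilon_1,\dots,\varepsilon_n$. Then $0\le D[M_t]\le C\varepsilon_t$ for each $t$. Moreover, for every interval $S$, bounded or not,*
$$0\le\sum_tD[M_t1_S]-D\Big[\sum_tM_t1_S\Big]\le C\sum_t\varepsilon_t .$$

*Proof.* See Appendix A. ∎

### B. Peak-Intensity Constrained OI-BC

**Theorem 1 (Asymptotic Capacity Region).** *Under the peak constraint alone, the limit*
$$\kappa(w)=\frac12\lim_{\mathsf A\to\infty}\big(e^{W(w)-g(w)}-\mathsf A\big) \tag{4}$$
*exists and lies in $[0,\sqrt{\pi e/2}\,\sigma_K]$. For all $K$, all noise levels, all $w\in\mathcal W$ and all $\mathsf A\ge4\sigma_K$,*
$$\big|e^{W(w)-g(w)}-\mathsf A-2\kappa(w)\big|\le C\sigma_K^2/\mathsf A. \tag{5}$$
*In particular, $W(w)=\log\mathsf A+g(w)+2\kappa(w)/\mathsf A+O(\sigma_K^2/\mathsf A^2)$.*

*Proof.* Rescale so that $\sigma_K=1$. Fix an even $C^2$ function $\rho$ that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and is nonincreasing on $[0,\infty)$. For $L\ge1$, the function $\rho_L(x)=\rho(x/L)$ is a bump of cost $O(1/L)$.

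If $L\le L'\le2L$, then $(\rho_{L'}-\rho_L)1_+$ vanishes near $0$ and is also a bump of cost $O(1/L)$. Lemma 6 with $S=[0,\infty)$ gives
$$D[\rho_{L'}1_+]-D[\rho_L1_+]=O(1/L).$$
Summing over dyadic scales shows that $D[\rho_L1_+]$ has a limit $\kappa$, and
$$D[\rho_L1_+]=\kappa+O(1/L). \tag{6}$$

Now let $L=\mathsf A/4$ and
$$\mu(x)=\big(1-\rho_L(x)-\rho_L(x-\mathsf A)\big)1_{[0,\mathsf A]}(x). \tag{7}$$
The three bumps $\rho_L$, $\rho_L(\cdot-\mathsf A)$ and $\mu$ have cost $O(1/L)$ and sum to $1$ on $S=[0,\mathsf A]$. Restricted to $S$, the first is $\rho_L1_+$ and the second is a reflected translate of it. Lemma 6 and (6) give $D[1_{[0,\mathsf A]}]=2\kappa+O(1/\mathsf A)$. This proves (4) and (5). The range of $\kappa$ follows from Lemma 5(b) and (c). ∎

### C. Average-Intensity Constrained OI-BC, With or Without a Peak Constraint

We now show that the same $\kappa(w)$ governs the other two constraints. Write $m_\lambda(x)=e^{-\lambda x}1_{[0,\mathsf A]}(x)$.

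**Lemma 7.** *Let $\sigma_K=1$, $\lambda\ge0$ and $\ell=\min\{\mathsf A,1/\lambda\}\in[4,\infty)$. Then*
$$D[m_\lambda]=\kappa(w)(1+e^{-\lambda\mathsf A})+O(1/\ell+\lambda\log\ell).$$

*Proof.* See Appendix B. ∎

**Theorem 2 (Asymptotic Capacity Region).** *There is an absolute constant $C$ with the following property. For all $K$, all noise levels, all $w\in\mathcal W$ and all constraints (1) with $\mathsf E\ge C\sigma_K$,*
$$\big|W(w)-h^\star-g(w)-\kappa(w)\,b^\star\big|\le C\eta,\qquad \eta=\frac{\sigma_K^2}{\mathsf E^2}\Big(1+\lambda^\star\mathsf E\log\frac{\mathsf E}{\sigma_K}\Big). \tag{8}$$
*Here $0\le\lambda^\star\mathsf E\le1$, and $\kappa(w)$ is the coefficient in (4).*

*Proof.* Let $\sigma_K=1$. For fixed $\mathsf A$, the maximal weighted sum rate is finite, nondecreasing and, by time sharing, concave in the allowed mean. Lagrange duality therefore gives
$$W(w)-g(w)=\inf_{\lambda\ge0}\Lambda(\lambda),\qquad\Lambda(\lambda)=\lambda\mathsf E+\log\Phi[m_\lambda].$$
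If $\mathsf A=\infty$, then $\Lambda(0)=\infty$ and we omit $\lambda=0$. Put
$$N(\lambda)=\int m_\lambda,\qquad\varphi(\lambda)=\lambda\mathsf E+\log N(\lambda),\qquad b(\lambda)=\frac{1+e^{-\lambda\mathsf A}}{N(\lambda)}=\lambda\coth\frac{\lambda\mathsf A}2 .$$
The convex function $\varphi$ has minimum $h^\star$ at $\lambda^\star$, and $\Lambda\ge\varphi$ by Lemma 5(b) and monotonicity. We have $b(\lambda^\star)=b^\star$. The function $b$ is $1$-Lipschitz, because $0\le(x\coth x)'\le1$ for $x\ge0$.

Suppose $\lambda\le2/\mathsf E$. Then $\ell\ge\mathsf E/2$ and $N(\lambda)\ge\ell/e$, so $b(\lambda)=O(1/\mathsf E)$. Lemma 7 yields
$$\Lambda(\lambda)=\varphi(\lambda)+\kappa(w)b(\lambda)+O\big(\mathsf E^{-2}+\lambda\mathsf E^{-1}\log\mathsf E\big). \tag{9}$$
Taking $\lambda=\lambda^\star$ proves the upper bound in (8).

For the lower bound, note that $\varphi''(\lambda)$ is the variance of a density bounded by $e/\ell$. Such a variance is at least $\ell^2/(12e^2)$. Hence $\varphi(\lambda)\ge h^\star+c\mathsf E^2(\lambda-\lambda^\star)^2$ for $\lambda\le2/\mathsf E$. On this range, (9) gives
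$$\Lambda(\lambda)-h^\star-\kappa(w)b^\star\ge c\mathsf E^2(\lambda-\lambda^\star)^2-O(|\lambda-\lambda^\star|)-O(\eta)\ge-O(\eta).$$
For $\lambda>2/\mathsf E$, we have $\Lambda(\lambda)\ge\varphi(2/\mathsf E)\ge h^\star+c$. This exceeds $h^\star+\kappa(w)b^\star$ once $\mathsf E$ is above an absolute constant. ∎

### D. The Second-Order Coefficient

Let $\kappa_0$ be the value of (4) for one user with unit noise variance. Let $\mathbf 1=(1,\dots,1)$.

**Theorem 3.** *For fixed noise levels, $\kappa$ is continuous on $\mathcal W$, and the following hold.*

(a) *$c_0\sigma_1\le c_0\Sigma(w)\le\kappa(w)\le\kappa_0\sigma_K\le\sqrt{\pi e/2}\,\sigma_K$.*

(b) *$\kappa(\mathbf 1)=\kappa_0\sigma_1$. If $w_k\le\sigma_k^2/\sigma_K^2$ for all $k$, then $\kappa(w)=\kappa_0\sigma_K$.*

(c) *If $K\ge2$ and $\sigma_1<\sigma_2$, then $\kappa(w)=\kappa_0\sigma_1+O_\sigma(\sqrt{1-w_1})$.*

*Proof.* We work under the peak constraint alone. By (5), $\kappa$ is a uniform limit of continuous functions.

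(a) Lemma 4 gives the lower bounds. Lemma 3 gives $e^{W(w)-g(w)}\le\sqrt{2\pi e}\,\sigma_Ke^{\mathsf C_K}=\mathsf A+2\kappa_0\sigma_K+o(1)$. Theorem 1 bounds $\kappa_0$.

(b) We have $W(\mathbf 1)=\mathsf C_1$ and $g(\mathbf 1)=-\frac12\log2\pi e\sigma_1^2$. In the second case $u_w(z)=1/(z+\sigma_K^2)$, so $g(w)=-\frac12\log2\pi e\sigma_K^2$. Lemma 3 then gives $W(w)\le\mathsf C_K$, and serving user $K$ alone attains this.

(c) Put $\delta(w)=\kappa(w)-\kappa_0\sigma_1$ and $\epsilon=1-w_1$. By (b) we may assume $\epsilon>0$. The quantity $1/(z+\sigma_1^2)-u_w(z)$ always lies in $[0,\sigma_K^2/(z+\sigma_1^2)^2]$. It equals $\epsilon/(z+\sigma_1^2)$ when $z+\sigma_2^2\le(\sigma_2^2-\sigma_1^2)/\epsilon$. Integrating gives
$$g(w)-g(\mathbf 1)=\tfrac\epsilon2\log\epsilon+O_\sigma(\epsilon).$$
The function $G(w)=W(w)-w_1\mathsf C_1$ is convex and nonnegative, and $G(\mathbf 1)=0$. By Theorem 1,
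$$G(w)=\tfrac\epsilon2\log(\epsilon\mathsf A^2)+2\delta(w)/\mathsf A+O_\sigma(\epsilon+\mathsf A^{-2}). \tag{10}$$
Take $\mathsf A=4\sigma_K/\sqrt\epsilon$. Then $G\ge0$ gives $\delta(w)\ge-O_\sigma(\sqrt\epsilon)$.

If $\epsilon\le1/4$, then $w'=\mathbf 1-4(\mathbf 1-w)$ lies in $\mathcal W$, and convexity gives $G(w)\le G(w')/4$. Applying (10) to $w$ and $w'$ at the same $\mathsf A$ yields
$$\frac{\delta(w)}{\sqrt\epsilon}\le\frac12\cdot\frac{\delta(w')}{\sqrt{4\epsilon}}+O_\sigma(1).$$
Iterate until $1-w_1>1/4$, where (a) bounds the ratio. The errors form a geometric series, so $\delta(w)\le O_\sigma(\sqrt\epsilon)$. ∎

Lemma 2 holds equally for the Gaussian BC. So by (3), (8) and Theorem 3, the $\ell_1$ Hausdorff distance between $\mathcal C$ and the asymptotic region of [7] is $\kappa_0\sigma_Kb^\star+O(\eta)$. Moreover, the EPI bound of Lemma 3 has coefficient $\kappa_0\sigma_K$ for every $w$. When $\sigma_1<\sigma_2$, part (c) shows that it is strictly loose at second order near $w=\mathbf 1$.

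We now express the region through rates. Given $R_1,\dots,R_{K-1}\ge0$, define $0=P_0\le\dots\le P_{K-1}$ by
$$R_k=\frac12\log\frac{P_k+\sigma_k^2}{P_{k-1}+\sigma_k^2}.$$
By Lemma 2, $R\in\mathcal C$ if and only if
$$0\le R_K\le R_K^\star:=\min_{w\in\mathcal W}\Big\{W(w)-\sum_{k<K}w_kR_k\Big\}.$$

**Theorem 4 (Boundary of the Capacity Region).** *Let $K\ge2$, $\sigma_1<\sigma_2$ and $\mathsf E\ge C\sigma_K$. Uniformly in $R_1,\dots,R_{K-1}\ge0$ and in the constraints (1),*
$$R_K^\star=\mathsf C_1-\frac12\log\frac{P_{K-1}+\sigma_K^2}{\sigma_1^2}+O_\sigma\Big(\frac{e^{-R_1}}{\mathsf E}+\eta\Big).$$

*Proof.* Put $P_K=\infty$ and
$$\Gamma(w)=g(w)-\sum_{k<K}w_kR_k+\frac12\log2\pi e(P_{K-1}+\sigma_K^2)=\frac12\sum_{k=1}^K\int_{P_{k-1}}^{P_k}\Big[u_w(z)-\frac{w_k}{z+\sigma_k^2}\Big]dz .$$
All integrands are nonnegative. Theorem 2 gives
$$R_K^\star=h^\star-\tfrac12\log2\pi e(P_{K-1}+\sigma_K^2)+\min_w\{\Gamma(w)+b^\star\kappa(w)\}+O(\eta). \tag{11}$$
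It also gives $\mathsf C_1=h^\star-\frac12\log2\pi e\sigma_1^2+b^\star\kappa_0\sigma_1+O(\eta)$. It remains to estimate $\min_w\{\Gamma+b^\star\delta\}$, where $\delta=\kappa-\kappa_0\sigma_1$. Write $a=P_1+\sigma_1^2=\sigma_1^2e^{2R_1}$.

For the upper bound, take
$$w_k^P=\prod_{i=k}^{K-1}\frac{P_i+\sigma_i^2}{P_i+\sigma_{i+1}^2}.$$
For these weights, the $k$th and $(k+1)$th functions in the maximum (2) meet at $P_k$. So the $k$th is maximal on $[P_{k-1},P_k]$, and $\Gamma(w^P)=0$. Also $1-w_1^P\le\sigma_K^2/a$, so $\delta(w^P)=O_\sigma(e^{-R_1})$ by Theorem 3(c).

For the lower bound, we claim that $1-w_1\le3\Gamma(w)+2\sigma_K^2/a$. This is trivial if $a<2\sigma_1^2$. Otherwise, keep only the range $a/2\le z+\sigma_1^2\le a$ in the first integral, and use $u_w(z)\ge1/(z+\sigma_K^2)$. This gives $2\Gamma(w)\ge(1-w_1)\log2-\sigma_K^2/a$, which proves the claim. By Theorem 3(c),
$$b^\star|\delta|=O_\sigma\big(b^\star\sqrt\Gamma+b^\star e^{-R_1}\big)\le\Gamma+O_\sigma\big(b^{\star2}+b^\star e^{-R_1}\big).$$
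Since $b^\star=O(1/\mathsf E)$, the theorem follows. ∎

Thus, whenever $R_1\to\infty$, the single-user capacity $\mathsf C_1$ determines the boundary explicitly up to $o(1/\mathsf E)$.

## IV. Capacity Region Characterization of Two-User OI-BCs

In this section $K=2$, the noise levels $\sigma_1<\sigma_2$ are fixed, and $\Delta=\sigma_2^2-\sigma_1^2$.

### A. Second-Order Boundary Under All Three Constraints

**Theorem 5 (Asymptotic Capacity Region).** *Let $R_1=\frac12\log(1+P/\sigma_1^2)$. As $\mathsf E\to\infty$, uniformly in $P\ge0$ and $\mathsf A\in[2\mathsf E,\infty]$,*
$$R_2^\star=h^\star-\frac12\log2\pi e(P+\sigma_2^2)+b^\star\,\kappa\Big(\frac{P+\sigma_1^2}{P+\sigma_2^2},\,1\Big)+o(1/\mathsf E).$$

*Proof.* Both $g$ and $\kappa$ are constant for $w_1\le\sigma_1^2/\sigma_2^2$. Hence the minimum in (11) may be taken over $w_1\in[\sigma_1^2/\sigma_2^2,1]$. On this interval, (2) evaluates to
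$$g(w)=-\tfrac12\mathsf H_b(w_1)-\tfrac{w_1}2\log2\pi e\sigma_1^2-\tfrac{1-w_1}2\log2\pi e\Delta .$$
So $\partial^2\Gamma/\partial w_1^2\ge2$. Since $\Gamma$ attains its minimum $0$ at $w^P$, we get $\Gamma(w)\ge(w_1-w_1^P)^2$. The minimizer in (11) is therefore within $\sqrt{b^\star\kappa_0\sigma_2}$ of $w_1^P$. Uniform continuity of $\kappa$ completes the proof. ∎

### B. Sum-Rate Loss of the Peak-Intensity Constrained OI-BC

Fixing the splitting parameter in [7, Thm. 3] amounts to fixing the limiting rate $r$ of user 2. In this regime we can go one order further. Define the sum-rate loss
$$L_{\mathsf A}(r)=\mathsf C_1-r-\max\{R_1:(R_1,r)\in\mathcal C\}.$$

Let $V$ be uniform on $[0,1]$. Consider smooth, strictly positive channels $q(u|v)$ from $[0,1]$ to finite alphabets, and put
$$I(q)=\mathsf I(U;V),\qquad J(q)=\int_0^1\sum_u\frac{(\partial_vq(u|v))^2}{q(u|v)}\,dv,\qquad\Psi(r)=\inf\{J(q):I(q)\ge r\}.$$
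Smoothed quantizers show that $\Psi$ is finite, and time sharing shows that it is convex. Hence it is continuous on $(0,\infty)$.

**Theorem 6 (Sum-Rate Loss).** *Under the peak constraint alone, for every fixed $r>0$,*
$$\lim_{\mathsf A\to\infty}\mathsf A^2L_{\mathsf A}(r)=\frac{\sigma_2^2-\sigma_1^2}2\,\Psi(r). \tag{12}$$
*Moreover, $\Psi(r)\ge2\pi^2r$, the ratio $\Psi(r)/r$ tends to $2\pi^2$ as $r\downarrow0$, and $\Psi(r)=2\pi e^{2r+1}+O(e^r)$ as $r\to\infty$.*

*Proof.* Appendix C proves (12).

For small $r$, we bound mutual information by Fisher information through a logarithmic Sobolev inequality, as in [13]. By reflection, the sharp inequality on the circle [14] gives, for smooth $f>0$ on $[0,1]$,
$$\int_0^1f\log\frac{f}{\int_0^1f}\le\frac1{2\pi^2}\int_0^1\frac{f'^2}f .$$
Summing over $f=q(u|\cdot)$ gives $J(q)\ge2\pi^2I(q)$. For $q(\pm|v)=\frac12(1\pm\epsilon\cos\pi v)$ and $\epsilon\downarrow0$, we have $I(q)\sim\epsilon^2/4$ and $J(q)\sim\pi^2\epsilon^2/2$. This gives the slope at $0$.

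For large $r$, apply Theorem 4 at the boundary point with $R_2^\star=r$:
$$L_{\mathsf A}(r)=\tfrac12\log\big(1+\Delta\sigma_1^{-2}e^{-2R_1}\big)+O_\sigma(e^{-R_1}/\mathsf A+\mathsf A^{-2}).$$
At that point, $\sigma_1^2e^{2R_1}\sim\mathsf A^2e^{-2r}/(2\pi e)$. Multiply by $\mathsf A^2$ and use (12). The constant is absolute because $\Psi$ does not depend on the noise levels. ∎

## V. Concluding Remarks

We characterized the capacity region of the $K$-user OI-BC to second order in the SNR, with one coefficient $\kappa(w)$ for all three constraints and a remainder independent of $K$. We have no closed form for $\kappa(w)$, although (5) determines it to within $O(\sigma_K^2/\mathsf A)$ from a single finite-$\mathsf A$ problem. We also do not know whether the logarithm in (8) is necessary.

## Appendix A: Proof of Lemma 6

Let $Z$ be standard Gaussian with density $\gamma$. For a bounded $q>0$, put $\mathcal Gq(x)=\exp\mathbb E\log q(x+Z)$. For an interval $I$, put $\omega_I(x)=e^{-\operatorname{dist}(x,I)^2/2}$, so that $\int\omega_I=|I|+\sqrt{2\pi}$.

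*Step 1: a duality bound.* If $m\le\mathcal Gq$, then Lemma 3 and Jensen's inequality give
$$\Phi[m]\le\sup\exp\{\mathsf h(Y_K)+\mathbb E\log q(Y_K)\}\le\int q. \tag{13}$$
If $\log q(x)+x^2/2$ is convex, then $q\le\sqrt e\,\mathcal Gq$ by Jensen's inequality. This applies to $\omega_I$ and to $\omega_I*\gamma$. Hence
$$\Phi[\omega_I]+\Phi[\omega_I*\gamma]=O(|I|+1). \tag{14}$$

*Step 2: merging schemes.* Suppose $m_t\le1_S\,\mathcal Gq_t$ for each $t$, and let $q=\sum_tq_t$. We claim that
$$\sum_t\Phi[m_t]\le\Phi[1_S\cdot(q*\gamma)]. \tag{15}$$
For each nonzero $m_t$, take a scheme with value $F_t$, and put $v_t=\exp\{F_t-g(w)+\mathbb E\log m_t(X)\}$. Draw $T$ with probabilities proportional to $v_t$, run scheme $T$, and append $T$ to every $U_k$.

Since $w_K=1$, the merged scheme has value $F=\mathbb E F_T+\mathsf I(T;Y_K)$. Using $q_t/q$ as a test posterior for $T$, and then Jensen's inequality,
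$$\mathsf I(T;Y_K)\ge\mathsf H(T)+\mathbb E\log\frac{q_T(Y_K)}{q(Y_K)}\ge\mathsf H(T)+\mathbb E\log m_T(X)-\mathbb E\log(q*\gamma)(X).$$
Therefore
$$F-g(w)+\mathbb E\log(q*\gamma)(X)\ge\mathsf H(T)+\mathbb E\log v_T=\log\sum_tv_t.$$
The merged input lies in $S$, so (15) follows.

*Step 3: a majorant for a bump.* Let $M\ne0$ be a bump on $I$. Put $B=\sup|M''|$ and $\psi=3B\omega_I$. We claim that
$$M\le\mathcal G(M+\psi). \tag{16}$$
Since $0\le M(x)+yM'(x)+By^2/2$ for all $y$, we have Glaeser's inequality $M'^2\le2BM$. Reading $M'^2/M$ as $0$ where $M=0$, we get
$$M'^2/M-M''\le\psi,\qquad\psi'^2/\psi-\psi''=-\psi\,(\log\psi)''\le\psi\quad\text{a.e.}$$
Fix $\theta>0$, and put $f_s=\theta+M+s\psi$ for $s\in[0,1]$. By the Cauchy–Schwarz inequality, $f_s'^2/f_s\le M'^2/M+s\psi'^2/\psi$. The function $\log f_s$ is bounded and has a bounded Lipschitz derivative. Gaussian integration by parts thus gives
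$$\frac d{ds}\,\mathbb E\log f_s(x+\sqrt sZ)=\mathbb E\Big[\frac{2\psi+f_s''-f_s'^2/f_s}{2f_s}(x+\sqrt sZ)\Big]\ge0 .$$
Comparing $s=0$ with $s=1$ and letting $\theta\downarrow0$ proves (16).

*Step 4: conclusion.* Discard any zero bumps, and put $q_t=M_t+3B_t\omega_{I_t}$. By (13) and (16), $D[M_t]\le C\varepsilon_t$. By Lemma 5(b), $D[M_t]\ge0$.

For $s\le1$ we have $\Pr(x+\sqrt sZ\in I)\le\omega_I(x)$. Hence
$$(M_t*\gamma-M_t)(x)=\frac12\int_0^1\mathbb EM_t''(x+\sqrt sZ)\,ds\le\frac{B_t}2\,\omega_{I_t}(x).$$
So $q_t*\gamma\le M_t+\frac12B_t\omega_{I_t}+3B_t\,\omega_{I_t}*\gamma$. Now (15), Lemma 5(a) and (14) give
$$\sum_t\Phi[M_t1_S]\le\Phi\Big[\sum_tM_t1_S\Big]+C\sum_t\varepsilon_t .$$
The reverse inequality, without the error term, is Lemma 5(a). Subtracting the integrals completes the proof. ∎

## Appendix B: Proof of Lemma 7

*Step 1: one endpoint.* We show that, for $L\ge1$ and real $\nu$ with $|\nu|L\le1$,
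$$D[e^{-\nu x}\rho_L1_+]=\kappa(w)+O\big(1/L+|\nu|\log(2L)\big). \tag{17}$$
Let $n=\lfloor\log_2L\rfloor$, $L_i=2^{-i}L$ and $\zeta(x)=|e^{-\nu x}-1|1_+(x)$. One of the functions $\rho_L1_+$ and $e^{-\nu x}\rho_L1_+$ dominates the other. Their difference is
$$\zeta\rho_L=\zeta\rho_{L_n}+\sum_{i=1}^n\zeta\,(\rho_{L_{i-1}}-\rho_{L_i}).$$

The $i$th summand is supported in $[L_i,4L_i]$. There $\zeta=O(|\nu|L_i)$, $\zeta'=O(|\nu|)$ and $\zeta''=O(|\nu|/L_i)$. So this summand is a bump of cost $O(|\nu|)$.

The term $\zeta\rho_{L_n}$ is at most $C|\nu|1_{[0,4]}$. By monotonicity and Lemma 5(a) and (c), adding it changes $D$ by $O(|\nu|)$.

Finally, $\rho_L$ and $e^{-\nu x}\rho_L$ are bumps of cost $O(1/L)$. Apply Lemma 6, with $S=[0,\infty)$, to the one that is smaller on $S$ together with the $n$ summands. Combined with (6), this gives (17).

*Step 2: the whole interval.* Let $\mathsf A<\infty$ and $L=\ell/4$, and define $\mu$ by (7). Fix a $C^2$ function $\chi\ge0$ supported in $[-1,1]$ with $\sum_{i\in\mathbb Z}\chi(x-i)=1$. On $S=[0,\mathsf A]$, the function $e^{-\lambda x}$ is the sum of the bumps
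$$e^{-\lambda x}\rho_L(x),\qquad e^{-\lambda x}\rho_L(x-\mathsf A),\qquad e^{-\lambda x}\mu(x)\chi(x/L-i)\quad(0\le i\le\mathsf A/L+1).$$
The first two have cost $O(1/L)$. The others are supported in $S$ and have cost $O(e^{-\lambda iL}/L)$. These costs sum to $O(1/L)$, because either $\lambda L=1/4$ or $\mathsf A/L=4$.

Apply Lemma 6. Then use (17) with $\nu=\lambda$ for the first bump. For the second, reflect, extract the factor $e^{-\lambda\mathsf A}$, and use (17) with $\nu=-\lambda$. This proves the lemma for finite $\mathsf A$. The case $\mathsf A=\infty$ follows by continuity of $\Phi$ along increasing sequences. ∎

## Appendix C: Proof of Eq. (12)

Constants here may depend on $\sigma_1,\sigma_2,r$, and in the achievability part also on $q$. Write $U=U_2$. Every scheme satisfies
$$\mathsf C_1-r_1-r_2=[\mathsf C_1-\mathsf I(X;Y_1)]+[\mathsf I(U;Y_1)-\mathsf I(U;Y_2)], \tag{18}$$
and both brackets are nonnegative. For $t\in[\sigma_1^2,\sigma_2^2]$, let $Y^{(t)}=X+\sqrt tZ$ have density $f_t$. Let $d(y)=\operatorname{dist}(y,[0,\mathsf A])$.

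In all schemes used below, the first bracket in (18) is $O(\mathsf A^{-2})$. Comparison with the uniform input then gives
$$\mathsf h(Y^{(t)})\ge\mathsf h(Y_1)\ge\log\mathsf A-O(\mathsf A^{-2}). \tag{19}$$
Since $\mathbb E\,d(Y^{(t)})\le\sigma_2$, the relative entropy of $f_t$ from the density $e^{-d/\sqrt{\mathsf A}}/(\mathsf A+2\sqrt{\mathsf A})$ tends to $0$. By Pinsker's inequality,
$$\|f_t-\mathsf A^{-1}1_{[0,\mathsf A]}\|_1\to0\quad\text{uniformly in }t. \tag{20}$$

### Achievability

Fix $q$ with $I(q)>r$. Extend it to $v\in\mathbb R$ so that it is bounded away from $0$ and has bounded derivatives up to order three. Write $q_v=q(\cdot|v)$.

Choose a finitely valued $X\in[0,\mathsf A]$ with $\mathsf I(X;Y_1)\ge\mathsf C_1-\mathsf A^{-3}$. Draw $U$ from $q_{X/\mathsf A}$, and set $U_1=(X,U)$. For $k=1,2$,
$$\mathsf I(U;X|Y_k)=\mathbb E\,\mathsf{KL}(q_{X/\mathsf A}\|q_{Y_k/\mathsf A})-\mathbb E\,\mathsf{KL}(P_{U|Y_k}\|q_{Y_k/\mathsf A}). \tag{21}$$
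By (20), $X/\mathsf A$ converges weakly to the uniform law. By Taylor expansion, the first term in (21) is $\sigma_k^2J(q)/(2\mathsf A^2)+o(\mathsf A^{-2})$.

For the second term, note that
$$P_{U|Y_k}(u)-q(u|Y_k/\mathsf A)=O\big(\mathsf A^{-1}|\mathbb E[Z_k|Y_k]|+\mathsf A^{-2}\,\mathbb E[Z_k^2|Y_k]\big).$$
With $f=f_{\sigma_k^2}$, we have $\mathbb E\big|\mathbb E[Z_k|Y_k]\big|=\sigma_k^2\|f'\|_1$. For every $\tau>0$,
$$\|f'\|_1\le\tau^{-1}\|f(\cdot+\tau)-f\|_1+\tau\|f''\|_1,\qquad\|f''\|_1\le2/\sigma_k^2 .$$
So (20) gives $\|f'\|_1\to0$. The fourth moment of $\mathbb E[Z_k|Y_k]$ is bounded, so this variable also tends to $0$ in $L^2$. Bounding $\mathsf{KL}$ by the $\chi^2$-divergence shows that the second term in (21) is $o(\mathsf A^{-2})$.

The second bracket in (18) equals $\mathsf I(U;X|Y_2)-\mathsf I(U;X|Y_1)$. Hence (18) equals $\Delta J(q)/(2\mathsf A^2)+o(\mathsf A^{-2})$. Also $r_2=\mathsf I(U;X)-\mathsf I(U;X|Y_2)\to I(q)>r$, and the excess rate can be moved to user 1. Optimizing over $q$ and using the continuity of $\Psi$ gives
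$$\limsup_{\mathsf A\to\infty}\mathsf A^2L_{\mathsf A}(r)\le\Delta\Psi(r)/2.$$

### Converse

By Lemma 1 and the bound just proved, there are schemes with $r_2\ge r-\mathsf A^{-3}$ for which (18) is at most $L_{\mathsf A}(r)+2\mathsf A^{-3}=O(\mathsf A^{-2})$.

*Step 1: a lower bound on the output density.* Let $I\subset[0,\mathsf A]$ be any interval of length $2+6\sqrt{2\pi e}\,\sigma_1$. Apply Lemma 5(a) and (c), for user 1 alone, to the three constant pieces of $1_{[0,\mathsf A]}-\frac121_I$. This gives
$$\mathsf h(Y_1)-\Pr(X\in I)\log2\le\log(\mathsf A-1).$$
By (19), $\Pr(X\in I)\ge1/\mathsf A$ for large $\mathsf A$. Hence $f_t\ge c/\mathsf A$ on $[0,\mathsf A]$, uniformly in $t$.

*Step 2: a test channel with small $J$.* Let $p_t(u|y)=\Pr(U=u|Y^{(t)}=y)$. De Bruijn's identity, applied with and without conditioning on $U$, gives
$$\mathsf I(U;Y_1)-\mathsf I(U;Y_2)=\frac12\int_{\sigma_1^2}^{\sigma_2^2}\mathsf J_t\,dt,\qquad\mathsf J_t=\int f_t(y)\sum_u\frac{(\partial_yp_t(u|y))^2}{p_t(u|y)}\,dy .$$
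Choose $t$ with $\Delta\mathsf J_t/2\le L_{\mathsf A}(r)+2\mathsf A^{-3}$.

Put $\varrho(x)=\mathsf Af_t(\mathsf Ax)$ on $[0,1]$. By Step 1 and (20), both $\varrho$ and $1/\varrho$ tend to $1$ in $L^1[0,1]$. So $\beta=\int_0^11/\varrho$ tends to $1$. Define
$$v(x)=\frac1\beta\int_0^x\frac1\varrho,\qquad q(u|v(x))=p_t(u|\mathsf Ax).$$
The channel $q$ is smooth and positive. A change of variables gives
$$J(q)\le\beta\mathsf A^2\mathsf J_t=O(1). \tag{22}$$

*Step 3: this channel has $I(q)\ge r-o(1)$.* Let $\bar q=\int_0^1q_v\,dv$. By the Cauchy–Schwarz inequality,
$$|q(u|v)-\bar q(u)|^2\le\Big(\int_0^1|\partial_vq(u|\cdot)|\Big)^2\le\bar q(u)\int_0^1\frac{(\partial_vq(u|\cdot))^2}{q(u|\cdot)} .$$
Thus $\mathsf{KL}(q_v\|\bar q)\le J(q)$ for every $v$. Since $\|\varrho-v'\|_{L^1[0,1]}\to0$,
$$\int_0^{\mathsf A}f_t(y)\,\mathsf{KL}(p_t(\cdot|y)\|\bar q)\,dy=I(q)+o(1). \tag{23}$$

Let $\theta=\Pr(Y^{(t)}\notin[0,\mathsf A])$, which tends to $0$ by (20). Data processing gives
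$$\mathsf{KL}(p_t(\cdot|y)\|P_U)\le\mathsf{KL}(P_{X|Y^{(t)}=y}\|P_X)\le\log(C/f_t(y)).$$
By Jensen's inequality with the reference function $e^{-d}$,
$$\int_{\mathbb R\setminus[0,\mathsf A]}f_t\log\frac C{f_t}\le\theta\log\frac{2C}\theta+\mathbb E\,d(Y^{(t)})\le\theta\log\frac{2C}\theta+\sigma_2\sqrt\theta=o(1). \tag{24}$$
Combining (23) and (24),
$$r_2\le\mathsf I(U;Y^{(t)})\le\mathbb E\,\mathsf{KL}\big(p_t(\cdot|Y^{(t)})\,\big\|\,(1-\theta)\bar q+\theta P_U\big)\le I(q)+\mathsf H_b(\theta)+o(1).$$

Hence $J(q)\ge\Psi(r-o(1))$. By (22), the choice of $t$ and the continuity of $\Psi$,
$$\liminf_{\mathsf A\to\infty}\mathsf A^2L_{\mathsf A}(r)\ge\Delta\Psi(r)/2.\qquad∎$$

## References

[1] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Inf. Control*, vol. 18, no. 3, 1971.

[2] A. L. McKellips, "Simple tight bounds on capacity for the peak-limited discrete-time channel," in *Proc. IEEE ISIT*, 2004, p. 348.

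[3] A. Lapidoth, S. M. Moser, and M. A. Wigger, "On the capacity of free-space optical intensity channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 10, 2009.

[4] "Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel," arXiv:2612.08808, 2026.

[5] A. Chaaban, Z. Rezki, and M.-S. Alouini, "On the capacity of the intensity-modulation direct-detection optical broadcast channel," *IEEE Trans. Wireless Commun.*, vol. 15, no. 5, 2016.

[6] Z. Zhang and A. Chaaban, "On achievable rates of evenly-spaced discrete uniform distributions in the IM/DD broadcast channel," arXiv:2208.05654, 2022.

[7] S. Yang, L. Li, and J. Wang, "On the capacity region of optical intensity broadcast channels," arXiv:2303.00188, 2023.

[8] P. P. Bergmans, "A simple converse for broadcast channels with additive white Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 20, no. 2, 1974.

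[9] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, vol. 27, 1948.

[10] B. Simon, "Semiclassical analysis of low lying eigenvalues, I," *Ann. Inst. H. Poincaré A*, vol. 38, 1983.

[11] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[12] D. N. C. Tse, "Optimal power allocation over parallel Gaussian broadcast channels," in *Proc. IEEE ISIT*, 1997.

[13] E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade, "A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors," in *Proc. IEEE ISIT*, 2019.

[14] F. B. Weissler, "Logarithmic Sobolev inequalities and hypercontractive estimates on the circle," *J. Funct. Anal.*, vol. 37, 1980.
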